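# The Fritz John Necessary Optimality Conditions in Terms of Jacobian Minors, for Data of Hölder Exponent Above (k+1)/(k+2)

Claude

*Autonomous unpublished manuscript*

## Purpose and Scope

A multiplier rule is a statement about derivatives, and it is natural to ask how little differentiability it needs. Mangasarian and Fromovitz [1] extended the rule of Fritz John [2] to equality constraints, assuming continuously differentiable data. Later versions need only differentiability at the solution together with some continuity, or a Lipschitz condition. There are also rules for merely continuous data, but when a constraint is nowhere Lipschitz these may hold at every feasible point.

For a problem with $k$ equality constraints, the Fritz John conditions depend on the gradients only through certain minors of order $k+1$. Such minors can be defined, and can even be continuous, for nowhere differentiable functions. We prove that the conditions, written in terms of minors, are necessary at every local solution when the data are Hölder continuous with exponent greater than $(k+1)/(k+2)$.

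In general the conditions hold in an averaged, approximate form. They hold exactly at the solution when the minors are continuous there, and this case contains the theorem of [1]. At a strict local solution the averaged form is exact, which says more than [1] even for polynomial data.

We also show that the exponent cannot be lowered when $1\le k<n$, where $n$ is the number of variables. The case of exponent exactly $(k+1)/(k+2)$ is left undecided.

## 1. Introduction

The problem studied is

$$\text{Minimize }\theta(x)\text{ subject to }\quad g_i(x)\le 0,\ i\in M=\{1,\dots,m\},\qquad h_j(x)=0,\ j\in K=\{1,\dots,k\},\tag{1.1}$$

where the data $\theta,g_i,h_j$ are real functions on $E^n$. Let $S$ be the feasible set. For $\bar x\in S$ put

$$\bar M=\{i\in M\mid g_i(\bar x)=0\},\qquad I=\{0\}\cup\bar M,\qquad g_0=\theta-\theta(\bar x),\qquad h=(h_1,\dots,h_k).$$

The exterior product $a_1\wedge\dots\wedge a_q$ is the list of minors of order $q$ of the matrix with columns $a_1,\dots,a_q$. It belongs to a Euclidean space $\Lambda^q$, and it vanishes exactly when the $a_i$ are linearly dependent. Inner products are written $\omega'\xi$, and $e_1,\dots,e_n$ are the coordinate vectors. The main theorem of [1] can then be put as follows.

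THE MANGASARIAN–FROMOVITZ THEOREM. *If the data are continuously differentiable and $\bar x$ is a local solution of* (1.1), *there are numbers $\bar u_i\ge0$, $i\in I$, with sum $1$, such that*

$$\sum_{i\in I}\bar u_i\,\nabla g_i(\bar x)\wedge\nabla h_1(\bar x)\wedge\dots\wedge\nabla h_k(\bar x)=0.\tag{1.2}$$

Indeed, (1.2) says that either the $\nabla h_j(\bar x)$ are dependent or $\sum\bar u_i\nabla g_i(\bar x)$ lies in their span. The conclusion is therefore equivalent to the existence of $(u,v)\neq0$ with $u\ge0$ and $\sum_I u_i\nabla g_i(\bar x)+\sum_K v_j\nabla h_j(\bar x)=0$.

Halkin [3] and Blot [4] obtained the rule from differentiability at $\bar x$, with $h$ continuous nearby. Clarke [5] treated Lipschitz data, and Ioffe [6] and Treiman [7] did so with smaller generalized gradients. Approximate and limiting rules for continuous and semicontinuous data are in [8, 9]. The conclusion has been strengthened by sign information and by sequential conditions; see [10, 11]. Our conditions do not contain all of these rules. They give information that these rules do not, as the examples of Section 2 show.

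We now define the minors. Write $[f]_\alpha=\sup|f(x)-f(y)|/|x-y|^\alpha$. A *test function* is a smooth function of compact support. For smooth $f_0,\dots,f_q$, one of which has compact support, let

$$T(f_0;f_1,\dots,f_q)=\int f_0\,\nabla f_1\wedge\dots\wedge\nabla f_q\,dx\in\Lambda^q.\tag{1.3}$$

Integration by parts shows that $T$ changes sign when any two of its $q+1$ arguments are exchanged. Our main tool is the following estimate, which goes back to Young [12] and Züst [13]; see also Brezis and Nguyen [14]. Its short proof is recalled in the Appendix.

THE YOUNG–ZÜST ESTIMATE. *Let $\beta_0,\dots,\beta_q\in(0,1]$ have sum greater than $q$. Let $B$ be a ball of radius $1$, and $2B$ the concentric ball of radius $2$. Suppose that $[f_i]_{\beta_i}<\infty$ on $2B$ and that $f_0$ vanishes outside $B$. Let $f_i^\nu$ be the mollification of $f_i$ at scale $2^{-\nu}$. Then $T(f_0^\nu;f_1^\nu,\dots,f_q^\nu)$ has a limit, again denoted by $T(f_0;f_1,\dots,f_q)$, and*

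$$|T(f_0;f_1,\dots,f_q)|\le C\,[f_0]_{\beta_0}\cdots[f_q]_{\beta_q},\tag{1.4}$$

*where $C$ depends only on $n$ and the exponents.*

By scaling and a partition of unity, $T$ is defined whenever $f_0$ has compact support in an open set on which the $f_i$ are locally Hölder with these exponents. It agrees with (1.3) for Lipschitz functions. It also has the following continuity property.

(C) *$T$ passes to the limit when its arguments converge locally uniformly with locally bounded Hölder seminorms, the supports of the first arguments remaining in a fixed compact set.*

This follows from (1.4) and multilinearity, since such sequences converge in the Hölder norms of all smaller exponents.

If the data are locally Hölder with exponent $\alpha>k/(k+1)$, the choice $\beta_0=1$ defines distributions

$$J_i(\varphi)=T(\varphi;g_i,h),\qquad i\in I,\tag{1.5}$$

which we call the *minors* of the problem. Suppose further that

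$$\frac{k+1}{k+2}<\alpha\le1.\tag{1.6}$$

Then $\varphi$ may be any $\alpha$-Hölder function of compact support. For smooth $\Phi$ and $\alpha$-Hölder $f=(f_1,\dots,f_l)$, mollification and (C) give the chain rule

$$T(\varphi;\Phi(f),h)=\sum_{i=1}^l T(\varphi\,\partial_i\Phi(f);f_i,h).\tag{1.7}$$

Section 2 contains the necessary conditions and Section 3 a corresponding constraint qualification. Section 4 shows that the exponent in (1.6) cannot be lowered.

## 2. The Fritz John Necessary Conditions for Hölder Continuous Data

The implicit function theorem used in [1] is not available here. Its place is taken by the following lemma, which is proved in the Appendix.

LEMMA 1. *Let $p\ge1$ be an integer, and let*

$$\frac p{p+1}<\alpha\le1,\qquad \gamma=p-\frac{p-1}{\alpha},\qquad N>\frac1\gamma .$$

*Let $F=(f_1,\dots,f_p)$ satisfy $[F]_\alpha<\infty$ on an open set $D\subset E^n$. Suppose that for some $\omega\in\Lambda^p$ and $c>0$,*

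$$\omega'T(\varphi;F)\ge c\int\varphi\,dx\quad\text{for all test functions }\varphi\ge0\text{ in }D.\tag{2.1}$$

*Then there is a $\kappa>0$ with the following property. If a closed ball with center $x^*$ and radius $\rho\le1$ lies in $D$, and $|y-F(x^*)|\le\kappa\rho^N$, then $F(x)=y$ has a solution in that ball.*

For $p=n$, deducing openness from the sign of the Jacobian is a classical idea, both for smooth maps [15] and for Sobolev maps [16, 17]. The exponent $n/(n+1)$ is known from degree formulas, chain rules and sense-preservation for distributional Jacobians [18, 19, 20]. These are the closest earlier results known to us. Lemma 1 proves openness in the Hölder class, allows $p<n$, and does not require $\omega$ to be a product of vectors.

By (C), inequality (2.1) extends to all $\alpha$-Hölder functions $\varphi\ge0$ with compact support in $D$. This allows several inequality constraints to be merged into one.

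LEMMA 2. *Assume* (1.6), *and let $f_1,\dots,f_l$ and $h$ be $\alpha$-Hölder on $D$. If each map $(f_i,h)$ satisfies* (2.1) *with the same $\omega$ and $c$, then so does $(\max_i f_i,\,h)$.*

PROOF. For $\tau>0$ let $\Phi_\tau(z)=\tau\log\sum_i e^{z_i/\tau}$. Its partial derivatives are nonnegative and have sum $1$. By (1.7),

$$\omega'T(\varphi;\Phi_\tau(f),h)\ge c\sum_i\int\varphi\,\partial_i\Phi_\tau(f)\,dx=c\int\varphi\,dx .$$

As $\tau\to0$, the functions $\Phi_\tau(f)$ converge uniformly to $\max_i f_i$, with seminorms at most $\max_i[f_i]_\alpha$. Now apply (C). Q.E.D.

The principal result follows from these two lemmas.

THE FRITZ JOHN CONDITIONS IN TERMS OF MINORS. *Let the data be locally Hölder continuous with an exponent satisfying* (1.6). *Let $\bar x$ be a local solution of* (1.1), *and let $D$ be any open neighborhood of $\bar x$.*

(a) *For every $\varepsilon>0$ there are test functions $u_i\ge0$ in $D$, $i\in I$, such that*

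$$\sum_{i\in I}\int u_i\,dx=1,\qquad\Big|\sum_{i\in I}J_i(u_i)\Big|<\varepsilon.\tag{2.2}$$

(b) *Suppose that near $\bar x$ the minors $J_i$, $i\in I$, are bounded measurable functions. Let $\mathcal J_i$ be the intersection, over all small balls centered at $\bar x$, of the closed convex hulls of the essential ranges of $J_i$ on those balls. Then there are $\xi_i\in\mathcal J_i$ and numbers $\bar u_i$ such that*

$$\sum_{i\in I}\bar u_i\xi_i=0,\qquad \bar u_i\ge0,\qquad\sum_{i\in I}\bar u_i=1.\tag{2.3}$$

*In particular, if the minors are continuous at $\bar x$, then*

$$\sum_{i\in I}\bar u_iJ_i(\bar x)=0.\tag{2.4}$$

(c) *If $\bar x$ is a strict local solution, there are $\alpha$-Hölder functions $u_i\ge0$ with compact support in $D$ such that*

$$\sum_{i\in I}J_i(u_i)=0,\qquad u_0(\bar x)>0,\tag{2.5}$$

*and, for $i\in\bar M$, $u_i$ vanishes wherever $g_i\le0$.*

PROOF. We may take $D$ to be a ball centered at $\bar x$ on which the data are $\alpha$-Hölder, the inactive constraints are negative, and $\bar x$ is optimal (strictly so in part (c)).

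(a) As the $u_i$ range over nonnegative test functions in $D$ with $\sum\int u_i\,dx=1$, the vectors $\sum J_i(u_i)$ form a nonempty convex subset of $\Lambda^{k+1}$. Suppose that $0$ is not in its closure. By separation there are $\omega$ and $c>0$ with $\omega'\xi\ge c$ on this set. Taking all but one of the $u_i$ to be zero, we see that each map $(g_i,h)$, $i\in I$, satisfies (2.1).

By Lemma 2, $F=(\max_{i\in I}g_i,\,h)$ satisfies (2.1) as well. Since $F(\bar x)=0$, Lemma 1 with $p=k+1$ gives $x\in D$ with $F(x)=(-\tau,0)$ for some $\tau>0$. This point is feasible and $\theta(x)<\theta(\bar x)$, a contradiction.

(b) Apply (a) with $\varepsilon=1/\nu$ on the ball of radius $1/\nu$, obtaining functions $u_i^\nu$. Then $J_i(u_i^\nu)=\bar u_i^\nu\xi_i^\nu$, where $\bar u_i^\nu=\int u_i^\nu\,dx$ and $\xi_i^\nu$ lies in the closed convex hull of the essential range of $J_i$ on that ball. For large $\nu$ these hulls are compact, and they decrease with $\nu$. A convergent subsequence gives (2.3). If $J_i$ is continuous at $\bar x$, then $\mathcal J_i=\{J_i(\bar x)\}$.

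(c) We use a penalty function, as McShane did [21], but integrate over a sublevel set instead of differentiating at a minimum. Let $\psi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Put

$$P=g_0+\rho\Big(\sum_{i\in\bar M}\psi(g_i)+|h|^2\Big).$$

Let $B$ be an open ball centered at $\bar x$ whose closure lies in $D$. As $\rho\to\infty$, the compact sets $\partial B\cap\{P\le0\}$ decrease. By strict optimality their intersection is empty. We may therefore fix $\rho>0$ and $\delta>0$ such that $P>\delta$ on $\partial B$.

Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $[\delta,\infty)$ and $\Psi'(0)>0$. Let $\eta$ be a test function in $B$ equal to $1$ near the compact set $B\cap\{P\le\delta\}$. In $B$ the supports of $\nabla\eta$ and $\Psi(P)$ are disjoint. Mollifying and exchanging the first two arguments therefore gives $T(\eta;\Psi(P),h)=0$.

Expand this identity by (1.7). The terms in which some $h_j$ is repeated vanish. What remains is (2.5), with

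$$u_0=\Psi'(P),\qquad u_i=\rho\,\Psi'(P)\,\psi'(g_i)\quad(i\in\bar M)$$

in $B$, and with all $u_i$ zero outside $B$. Q.E.D.

For continuously differentiable data, (2.4) is exactly (1.2). For general Hölder data, part (a) rejects a point precisely when the distributions $\omega'J_i$, $i\in I$, have a common positive lower bound near it for some $\omega$.

Three examples compare the theorem with earlier rules. In each of them $n=2$, $k=1$ and $m=0$, so $J_0$ is a scalar.

*Example 1.* Let $W$ be a nowhere differentiable function of one variable with Hölder exponent $\alpha>2/3$, and let

$$\theta=x_1,\qquad h=x_2-W(x_1).$$

Mollifying $W$ shows that $J_0\equiv1$, so (2.4) rejects every feasible point. Rules for differentiable or Lipschitz data do not apply.

The approximate and limiting rules of [8, 9] do apply, but they accept every feasible point. Indeed, $W$ is Lipschitz on no interval. By the mean value inequality, arbitrarily near any point one of the functions $\pm h$ has Fréchet subgradients $(-\tau,\pm1)$ with $\tau$ arbitrarily large. Thus $-\nabla\theta$ is a limit of positive multiples of such subgradients, which is all that those rules require.

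*Example 2.* In Example 1 take instead $W(t)=|t|^\alpha\operatorname{sgn}t$, with $2/3<\alpha<1$. The tangent cone to $S$ at the origin is the $x_2$-axis, which is orthogonal to $\nabla\theta$. Hence no condition that follows from the nonnegativity of $\nabla\theta(\bar x)'y$ on the tangent cone can reject the origin. Condition (2.4) rejects it, since again $J_0\equiv1$.

*Example 3.* Let $\theta$ and $h$ be the real and imaginary parts of $(x_1+\sqrt{-1}\,x_2)^3$. All first and second derivatives vanish at the origin. The conditions of [1, 10, 11] and the usual second-order necessary conditions therefore hold there. But $J_0=9|x|^4$, so (2.5) is impossible, and the origin is not a strict local solution.

## 3. Constraint Qualification for Hölder Continuous Constraints

The constraint qualification of [1] can also be expressed by minors.

THE CONSTRAINT QUALIFICATION IN TERMS OF MINORS. *Let the data be locally Hölder continuous with an exponent satisfying* (1.6). *Let $\bar x\in S$ with $\bar M$ nonempty. Suppose that there are $\omega\in\Lambda^{k+1}$, $c>0$ and an open neighborhood $D$ of $\bar x$ such that*

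$$\omega'J_i(\varphi)\le-c\int\varphi\,dx\quad\text{for all }i\in\bar M\text{ and all test functions }\varphi\ge0\text{ in }D.\tag{3.1}$$

(a) *If $\bar x$ is a local solution and the minors are bounded functions near $\bar x$, then $\bar u_0>0$ in* (2.3).

(b) *If $0<\sigma<k+1-k/\alpha$, there is a constant $C$ such that, for all $x$ near $\bar x$,*

$$\operatorname{dist}(x,S)\le C\Big(\max\{0,g_1(x),\dots,g_m(x)\}+|h(x)|\Big)^\sigma.\tag{3.2}$$

PROOF. (a) By (3.1), $\omega'\xi\le-c$ for all $\xi\in\mathcal J_i$, $i\in\bar M$. If $\bar u_0=0$, multiplying (2.3) by $\omega'$ gives $0\le-c$, which is false.

(b) Shrink $D$ so that the data are $\alpha$-Hölder on it and the inactive constraints are negative. Let $G=\max_{i\in\bar M}g_i$. By Lemma 2, $F=(G,h)$ satisfies (2.1) with $-\omega$.

For an infeasible $x$ near $\bar x$, put $y=(\min\{G(x),0\},0)$. Then $|y-F(x)|$ does not exceed the quantity in parentheses in (3.2). Lemma 1, with $N=1/\sigma$, gives a solution of $F=y$ within distance $(|y-F(x)|/\kappa)^\sigma$ of $x$. That solution is feasible. Q.E.D.

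For continuously differentiable data, (3.1) is equivalent to the qualification of [1]. In what follows all gradients are evaluated at $\bar x$. Given $\omega$, the $\nabla h_j$ are independent, and the vector $y$ defined by $y'z=\omega'(z\wedge\nabla h_1\wedge\dots\wedge\nabla h_k)$ satisfies $y'\nabla h_j=0$ for $j\in K$ and $y'\nabla g_i<0$ for $i\in\bar M$. Conversely, given independence and such a $y$, one may take $\omega=y\wedge\nabla h_1\wedge\dots\wedge\nabla h_k$.

## 4. The Critical Exponent

The minors are defined as soon as $\alpha>k/(k+1)$, so one might expect the necessary conditions to hold throughout that range. They do not, even when the minors are constant.

FAILURE BELOW THE CRITICAL EXPONENT. *Let $1\le k<n$ and*

$$\frac k{k+1}<\alpha<\frac{k+1}{k+2}.$$

*There is a problem* (1.1), *with $m=0$ and locally $\alpha$-Hölder data, which has a local solution although $J_0\equiv e_1\wedge\dots\wedge e_{k+1}$. At that solution, conclusions* (a) *and* (b) *of Section* 2 *both fail.*

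The proof adds successively faster oscillations, in the manner of Nash [22] and of [18]. The closest precedent known to us, for $k=1$, is the construction by Wenger and Young [23] of maps into the Heisenberg group with Hölder exponents just below $2/3$.

PROOF. Put $p=k+1$. It suffices to treat $n=p$, since the data may be taken independent of any further variables.

For a $2\pi$-periodic trigonometric polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. Let $\deg f$ be the largest absolute value of a coordinate of one of its frequencies. Then

$$\sup|f|\le\|f\|,\qquad\|fg\|\le\|f\|\,\|g\|,\qquad\|\partial_lf\|\le(\deg f)\|f\|.$$

*The parameters.* Choose $\delta$ with $1/(p+1)<\delta<1-\alpha$. Then $0<1-p\delta<\delta$, so there is an $s>1$ with

$$s(1-p\delta)<\delta.\tag{4.1}$$

Put $\Gamma=3^p$, $C_0=2^{p-1}\Gamma+1$ and $\lambda_\nu=\lceil\Omega^{s^\nu}\rceil$ for $\nu\ge0$. Take $\Omega$ so large that, for all $\nu$,

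$$p\Gamma\lambda_\nu\le\tfrac12\lambda_{\nu+1},\qquad C_0\lambda_\nu^\delta\le\lambda_{\nu+1}^\delta.\tag{4.2}$$

Below, $C$ denotes constants independent of $\nu$ and of large $\Omega$. Define $\epsilon\in(0,1)$ by $2\epsilon^p=\lambda_1^{p\delta-1}$.

We construct smooth maps $F^\nu:E^p\to E^p$ and real functions $Z^\nu$ with two properties.

(i) The entries of $\nabla F^\nu$ are trigonometric polynomials of degree at most $\Gamma\lambda_\nu$ and norm at most $C_0\lambda_\nu^\delta$.

(ii) $Z^\nu$ is a trigonometric polynomial of degree at most $\Gamma\lambda_\nu$, and

$$\det\nabla F^\nu=\epsilon^p+\partial_lZ^\nu,\qquad\|Z^\nu\|\le\lambda_{\nu+1}^{p\delta-1},$$

where $l=1$ for even $\nu$ and $l=2$ for odd $\nu$.

Both properties hold for

$$F^0=\epsilon\,(x_1+2\sin x_1,\,x_2,\dots,x_p),\qquad Z^0=2\epsilon^p\sin x_1 .$$

*The inductive step.* Let $\nu$ be even, and write $\lambda=\lambda_{\nu+1}$. Introduce the phases

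$$y_2=\lambda x_2,\qquad y_j=\lambda(3^{j-2}x_2+x_j)\quad(3\le j\le p).$$

Put $F^{\nu+1}=F^\nu+w$, where

$$w_1=-2^{p-1}\lambda^{-(p-1)\delta}Z^\nu\prod_{j=2}^p\cos y_j,\qquad w_j=\lambda^{\delta-1}\sin y_j\quad(2\le j\le p).\tag{4.3}$$

Every component of $w$ has degree at most $\Gamma\lambda$ and satisfies

$$\|w_j\|\le2^{p-1}\lambda^{\delta-1},\qquad\|\partial_lw_j\|\le2^{p-1}\Gamma\lambda^\delta.\tag{4.4}$$

Together with (4.2), this gives (i) for $\nu+1$.

Since $\det(z,\nabla y_2,\dots,\nabla y_p)=\lambda^{p-1}z_1$, and the phases do not depend on $x_1$,

$$\det\nabla w=-\partial_1Z^\nu\prod_{j=2}^p(1+\cos2y_j).$$

Expanding the determinant of $\nabla F^\nu+\nabla w$, we obtain

$$Y:=\det\nabla F^{\nu+1}-\epsilon^p=\partial_1Z^\nu\Big(1-\prod_{j=2}^p(1+\cos2y_j)\Big)+\sum_AY_A.\tag{4.5}$$

Here $A$ runs over the nonempty proper subsets of $\{1,\dots,p\}$. The term $Y_A$ is the determinant whose $j$th column is $\nabla w_j$ for $j\in A$ and $\nabla F_j^\nu$ for $j\notin A$.

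The right side of (4.5) is a finite sum of terms $b(x)\exp(\sqrt{-1}\sum n_jy_j)$, with integers $|n_j|\le2$ and $\deg b\le p\Gamma\lambda_\nu\le\lambda/2$. In none of these terms do all the $n_j$ vanish:

- In the first expression of (4.5), the constant term of the product is cancelled.
- In $Y_A$ with $1\notin A$, we have $n_j=\pm1$ for $j\in A$.
- In $Y_A$ with $1\in A$, we have $n_j=\pm1$ for $j\notin A$.

Consequently $\sum n_j3^{j-2}$ is a nonzero integer, because its last nonzero term exceeds the sum of the others in absolute value. Every frequency of $Y$ therefore has second coordinate at least $\lambda/2$ in absolute value, and $\deg Y\le\Gamma\lambda$. Integrating term by term, we find a real trigonometric polynomial $Z^{\nu+1}$ with

$$Y=\partial_2Z^{\nu+1},\qquad\deg Z^{\nu+1}\le\Gamma\lambda,\qquad\|Z^{\nu+1}\|\le2\|Y\|/\lambda .$$

Each $Y_A$ contains at least one column of $\nabla F^\nu$. Hence (i), (4.2) and (4.4) give $\|Y_A\|\le C\lambda^{(p-1)\delta}\lambda_\nu^\delta$. The first expression in (4.5) has norm at most $C\lambda_\nu\lambda^{p\delta-1}$, which obeys the same bound. Therefore

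$$\frac{\|Z^{\nu+1}\|}{\lambda_{\nu+2}^{p\delta-1}}\le C\,\lambda_\nu^\delta\,\lambda_{\nu+1}^{(p-1)\delta-1}\,\lambda_{\nu+2}^{1-p\delta}\le C\,\Omega^{-s^\nu(s-1)(\delta-s(1-p\delta))}.$$

By (4.1) this is at most $1$ for all $\nu$ if $\Omega$ is large. Thus (ii) holds for $\nu+1$. For odd $\nu$, use $x_1$ in place of $x_2$ in the phases and reverse the sign of $w_1$. The argument is otherwise unchanged.

*The limit.* By (4.4), $[w]_\alpha\le C\lambda^{\alpha+\delta-1}$, and $\alpha+\delta<1$. Hence $F^\nu$ converges, uniformly and locally in the $\alpha$-Hölder norm, to a map $F$. Since $Z^\nu\to0$ uniformly, (ii) and (C) show that $T(\varphi;F)=\epsilon^p\int\varphi\,dx$ for every test function $\varphi$.

Define $(\theta,h)=F/\epsilon$. Then $J_0\equiv e_1\wedge\dots\wedge e_p$. Moreover, for large $\Omega$,

$$\sup|F-F^0|/\epsilon\le C\lambda_1^{\delta-1}/\epsilon\le C\lambda_1^{-1+1/p}\le\tfrac14.\tag{4.6}$$

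It remains to find a local solution. Let $Q=[\pi,2\pi]\times[-1,1]^k$. By (4.6) and Brouwer's fixed point theorem, $h$ has a zero on the section $x_1=4\pi/3$ of $Q$. At this zero,

$$\theta\le\frac{4\pi}3-\sqrt3+\frac14<\pi-\frac14 .$$

All feasible points have $|x_j|\le1/4$ for $j\ge2$. A feasible point on the boundary of $Q$ therefore has $x_1=\pi$ or $x_1=2\pi$, and so $\theta\ge\pi-1/4$ there. The minimum of $\theta$ on the compact set $S\cap Q$ is thus attained in the interior of $Q$, and the minimizing point is a local solution. Q.E.D.

## Appendix

PROOF OF THE YOUNG–ZÜST ESTIMATE. For $\nu\ge2$ the function $f_0^\nu$ is supported in $\frac32B$. On that ball,

$$|f_i^{\nu+1}-f_i^\nu|\le C2^{-\nu\beta_i}[f_i]_{\beta_i},\qquad|\nabla f_i^\nu|\le C2^{\nu(1-\beta_i)}[f_i]_{\beta_i}.$$

Pass from the $\nu$th value of $T$ to the next by changing one argument at a time. In each of the $q+1$ resulting terms, move the difference $f_i^{\nu+1}-f_i^\nu$ to the first position, where it is not differentiated. The term is then bounded by

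$$C\,2^{-\nu(\beta_0+\dots+\beta_q-q)}\prod_i[f_i]_{\beta_i}.$$

These bounds are summable in $\nu$. The initial value, at $\nu=2$, is bounded by $C\prod_i[f_i]_{\beta_i}$, because $\sup|f_0|\le C[f_0]_{\beta_0}$. Q.E.D.

PROOF OF LEMMA 1. We suppose that a value is omitted, and test (2.1) with a radial field centered at that value. Radial fields of this kind are used for Sobolev maps in [17].

After changing $c$, we may assume that $[F]_\alpha\le1$ and $|\omega|=1$. Note that $1/N<\gamma\le1\le1/\alpha$. Fix a positive integer $L$ such that

$$\frac n{L\alpha}\le\gamma-\frac1N.\tag{1}$$

Constants denoted by $C$ depend only on $n,p,\alpha,N,L$.

Let $0<\kappa\le1$. Suppose that $|y-F(x^*)|\le\kappa\rho^N$ but that $F$ omits $y$ on the closed ball. We shall show that this is impossible for small $\kappa$. Subtracting $y$ from $F$, we may assume $y=0$.

*Choice of a point and a scale.* The function $|F(x)|/(\rho-|x-x^*|)^N$ tends to infinity at the boundary of the ball. It therefore has a minimum at an interior point $x^0$. Put

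$$t=|F(x^0)|>0,\qquad d=\rho-|x^0-x^*|.$$

Comparison with $x^*$, and with the points near $x^0$, gives

$$t\le\kappa d^N\le1,\qquad|F(x)|\ge2^{-N}t\quad\text{for }|x-x^0|\le d/2.\tag{2}$$

Let $B_\ell$ denote the open ball of radius $\ell$ about the origin. Set

$$r=t^{1/\alpha},\qquad R=\frac d{2r},\qquad G(x)=\frac{F(x^0+rx)}t\quad(x\in B_R).$$

Then $[G]_\alpha\le1$, $|G(0)|=1$ and $|G|\ge2^{-N}$. The map $G$ satisfies (2.1) on $B_R$ with the constant $\mu=c(r/t)^p$ in place of $c$. From (2),

$$\tfrac12\kappa^{-1/N}\le R\le t^{-1/\alpha},\qquad\mu R=\tfrac c2\,d\,t^{-\gamma}\ge\tfrac c2\,\kappa^{-1/N}t^{1/N-\gamma}.\tag{3}$$

Take $\kappa$ so small that $\Delta=R/(L+1)$ is at least $8$.

*An identity.* Choose a smooth field $A:E^p\to E^p$ such that

$$A(z)=-z|z|^{-p}e^{-|z|}\quad\text{for }|z|\ge2^{-N-1},$$

and put $a(z)=(1+|z|)^{1-p}e^{-|z|}$. Since $z|z|^{-p}$ has zero divergence away from the origin,

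$$\operatorname{div}A(z)=|z|^{1-p}e^{-|z|}\ge a(z)\quad\text{for }|z|\ge2^{-N}.\tag{4}$$

Also, throughout $E^p$,

$$|A|+|\nabla A|\le Ca,\qquad a(z)\le Ca(\tilde z)\quad\text{if }|z-\tilde z|\le2.\tag{5}$$

Let $G^{(j)}$ denote $G$ with its $j$th component omitted. For every test function $\eta$ in $B_R$,

$$T\big(\eta\,(\operatorname{div}A)(G);G\big)=\sum_{j=1}^p\sum_{l=1}^n(-1)^j\,e_l\wedge T\big(A_j(G)\,\partial_l\eta;\,G^{(j)}\big).\tag{6}$$

Indeed, for smooth $G$ the left side equals $\sum_j(-1)^{j-1}T(\eta;A_j(G),G^{(j)})$ by the chain rule. Exchanging the first two arguments gives (6). The general case follows by mollification and (C), because $(p+1)\alpha>p$, and hence also $p\alpha>p-1$.

*A growth inequality.* Let

$$V(\ell)=\int_{B_\ell}a(G)\,dx .$$

For $\ell\in\{\Delta,2\Delta,\dots,L\Delta\}$ choose a test function $\eta\ge0$ in $B_{\ell+\Delta/2}$, equal to $1$ on $B_\ell$, whose first and second derivatives are bounded by $C/\Delta$. The function $\eta\,(\operatorname{div}A)(G)$ is nonnegative and $\alpha$-Hölder. Thus (2.1) and (4) give

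$$\omega'T\big(\eta\,(\operatorname{div}A)(G);G\big)\ge\mu V(\ell).\tag{7}$$

To bound the right side of (6), take a partition of unity $\{\zeta_\nu\}$ consisting of lattice translates of one test function, supported in balls $B^\nu$ of radius $1$ with bounded overlap. Only the balls meeting the support of $\eta$ matter, and for these $2B^\nu\subset B_{\ell+\Delta}$.

The oscillation of $G$ on such a ball $B^\nu$ is at most $2$. Hence (5) yields

$$[\zeta_\nu\,A_j(G)\,\partial_l\eta]_\alpha\le\frac C\Delta\inf_{B^\nu}a(G).$$

By (1.4) and $[G]_\alpha\le1$,

$$\big|T\big(\zeta_\nu\,A_j(G)\,\partial_l\eta;\,G^{(j)}\big)\big|\le\frac C\Delta\int_{B^\nu}a(G)\,dx .$$

Summing over $\nu,j,l$, and using (6) and (7), we obtain

$$V(\ell)\le\frac C{\mu R}\,V(\ell+\Delta).\tag{8}$$

*Conclusion.* Applying (8) $L$ times gives $V(\Delta)\le(C/\mu R)^LV(R)$. Since $|G|\le2$ on $B_1$, we have $V(\Delta)\ge1/C$. Since $a\le1$, we have $V(R)\le CR^n$. It follows from (3) and (1) that

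$$\mu R\le CR^{n/L}\le Ct^{-n/(L\alpha)}\le Ct^{1/N-\gamma}.$$

Together with the lower bound for $\mu R$ in (3), this gives $c\,\kappa^{-1/N}\le C$. That inequality is false for all sufficiently small $\kappa$, independently of $x^*$, $\rho$ and $y$. Q.E.D.
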